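\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}

\begin{document}

\title{Caching with More Users than Files:\\ A Proof by Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a caching system has more users than files, some demands coincide and the broadcast can be shortened. Wan, Tuninetti and Piantanida used this fact to establish an achievable memory-load tradeoff for centralized shared-link systems. This paper gives a short, self-contained proof of their theorem. Files are written as polynomials with one variable per user, and the server describes a single polynomial. In the original variables, every user can read its file from it. In variables adapted to the demands, it has few enough coefficients to meet the claimed load. The proof needs no random coding, no leaders and no reconstruction of omitted messages, and it attains the stronger load of Yu, Maddah-Ali and Avestimehr. The one point of the tradeoff that uses coded placement is proved as well. The decentralized tradeoff, and optimality for two files under uncoded placement, are then deduced by standard arguments.
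\end{abstract}

\section{Introduction}
\label{sec:intro}
A cache filled before the demands are known acts as side information, which lets one coded transmission serve several users. This paper is about the additional saving that is available when several users want the same file.

\subsubsection*{System model}
A server holds $N$ files and reaches $K>N$ users over a common noiseless link. In the placement phase, each user fills a cache of the size of $M$ files. The placement is {\it uncoded} if the caches hold plain file bits, and {\it coded} otherwise. In the delivery phase, each user names one file and a single broadcast must satisfy them all. The load is the length of this broadcast, in files, for the worst demands.

\subsubsection*{Coordinated cache placement}
The scheme of Maddah-Ali and Niesen (MNS)~\cite{mn} sends one XOR for every set of $t+1$ users, where $t=KM/N$ is an integer. Chen, Fan and Letaief~\cite{cfl} reached the load $N(1-M)$ at $M=1/K$ with a coded placement. Wan, Tuninetti and Piantanida~\cite{wtp} kept the MNS placement and improved its delivery for small caches. They sort the sub-files into groups, apply two layers of random linear coding, and count with Vandermonde's identity. Their main theorem combines this delivery with the schemes of~\cite{mn,cfl}.

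Yu, Maddah-Ali and Avestimehr~\cite{yma} later found the optimal load under uncoded placement. They choose one leader for each demanded file and omit the XORs that involve no leader. A cancellation identity shows that the other users can rebuild what was omitted. Together with~\cite{cfl}, this is the simplest earlier route to the main theorem of~\cite{wtp} that we know. Leaders and reconstruction are also the method used for demands that are linear combinations of files~\cite{slfr,ma}, and omitted symbols are reconstructed in a related many-to-one problem~\cite{cai}.

\subsubsection*{Un-coordinated cache placement}
If the users fill their caches independently at random, the bits can be sorted by the number of users that hold them, and each class can be delivered as in a centralized system~\cite{mndec}. Both~\cite{wtp} and~\cite{yma} obtain decentralized loads in this way.

\subsubsection*{Our contribution}
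We simplify the proof; the loads are known. We collect the MNS XORs into the polynomial $Y=\sum_k x_kF_{d_k}$, where $d_k$ is the demand of user $k$. Grouping equal demands gives $Y=\sum_n g_nF_n$ with only $N$ linear forms $g_n$. The server takes these forms as new variables and sends the coefficients of $Y$. The monomials that avoid all of them do not occur, and this accounts for the whole saving. No relation among the XORs has to be found or solved. The same forms handle the point $M=1/K$, where the server sends $F_n$ modulo $g_n$.

The placements, the XORs and the way a user decodes from them are due to~\cite{mn,cfl}. Our broadcasts carry the same information as those of~\cite{yma,cfl}, and a link between these two deliveries was observed by Zhang and Tian~\cite{zt}. The ring we use is the classical exterior algebra, which has been applied to storage codes~\cite{dlw}. Tuninetti~\cite{hotplug} also describes caching schemes by polynomials, with sub-files as evaluations rather than coefficients. We have not found the present argument in earlier work, although we have seen only excerpts of~\cite{hotplug} and part of~\cite{cai}.

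\subsubsection*{Paper Outline}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:comp} compares proofs and loads, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notations}
We write $[a:b]:=\{a,\dots,b\}$ and use calligraphic letters for sets of users. Bits are elements of $\mathbb{F}_2$. For a set $\mathcal{W}$, we put $x_{\mathcal{W}}:=\prod_{k\in\mathcal{W}}x_k$, and likewise $y_{\mathcal{W}}$. We set $\binom{a}{b}=0$ unless $0\le b\le a$, and $0^0=1$.

\section{System Model and Problem Statement}
\label{sec:model}
Let $2\le N<K$. The files $F_1,\dots,F_N$ are independent and uniform, with $F$ bits each. User $k\in[1:K]$ stores a function $Z_k$ of the files, of at most $MF$ bits, where $M\in[0,N]$. The demand vector $\mathbf{d}\in[1:N]^K$ is then announced and the server broadcasts a message. From this message and $Z_k$, user $k$ must recover $F_{d_k}$. As usual, the caching functions and $\mathbf{d}$ are known to everyone.

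A load $R$ is {\it achievable} if, for every $\mathbf{d}$, a broadcast of $RF+o(F)$ bits suffices with error probability tending to zero as $F\to\infty$. Our centralized schemes make no errors.

It is enough to give a centralized scheme for one file length. Longer files are cut into blocks of that length, and the $O(1)$ leftover bits are broadcast as they are. Running different schemes on fixed fractions of the files (memory sharing) achieves the lower convex envelope of any finite set of achievable points $(M,R)$.

\section{Main Results}
\label{sec:main}
The main theorem of~\cite{wtp} is the following.

\begin{thm}[Centralized]
\label{thm:cen}
For centralized systems with $2\le N<K$, the lower convex envelope of the points $(M,R_{\mathrm{c}}(M))$ is achievable, where $t\in[0:K]$ and
\begin{align*}
R_{\mathrm{c}}(M)&:=\begin{cases}
N(1-M), & M=\frac1K,\\
R_{\mathrm{co}}(M), & M=\frac{tN}{K}<M_{\mathrm{th}},\\
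\frac{K(1-M/N)}{1+KM/N}, & M=\frac{tN}{K}\ge M_{\mathrm{th}},
\end{cases}\\
R_{\mathrm{co}}(M)&:=N-M-\frac{M(N-1)K(N-M)}{N^2(K-1)},\\
M_{\mathrm{th}}&:=N\,\frac{NK-2N+1-\sqrt{f}}{2K(N-1)},
\end{align*}
with $f:=(NK-2N+1)^2-4(N-1)(K-N)(K-1)$.
\end{thm}

The value of $M_{\mathrm{th}}$ will play no role, because one scheme meets both of the last two expressions for every $t$. We also derive the two companion results of~\cite{wtp}.

\begin{thm}[Decentralized]
\label{thm:dec}
Let $q:=M/N$, $p_t:=q^t(1-q)^{K-t}$ and $t_{\mathrm{th}}:=KM_{\mathrm{th}}/N$. For decentralized systems with $2\le N<K$, the lower convex envelope on $[0,N]$ of
\begin{align*}
R_{\mathrm{d}}(M):={}&\sum_{0\le t\le t_{\mathrm{th}}}\Big[N\tbinom{K-1}{t}-(N-1)\tbinom{K-2}{t-1}\Big]p_t\\
&+\sum_{t_{\mathrm{th}}<t\le K}\tbinom{K}{t+1}p_t
\end{align*}
is achievable.
\end{thm}

\begin{thm}[Optimality for $N=2$]
\label{thm:opt}
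For centralized systems with $K>N=2$ and uncoded placement, the least achievable load is the lower convex envelope of the points $\big(\frac{2t}{K},R_{\mathrm{co}}(\frac{2t}{K})\big)$, $t\in[0:K]$.
\end{thm}

Here $R_{\mathrm{d}}$ is written as the sum obtained in the proof in~\cite{wtp}.\footnote{The closed form printed in~\cite[Theorem~2]{wtp} subtracts a term with the factor $q(q-1)$, where the sum gives $q(1-q)$. The printed expression is thus no smaller than $R_{\mathrm{d}}$, so it is covered too.}

\subsection{Proof of Theorem~\ref{thm:cen}}
\label{sec:cen}
We compute with binary polynomials in $x_1,\dots,x_K$ and delete every monomial that contains a square. That is, we work in $\mathbb{F}_2[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2)$, which has the monomials $x_{\mathcal{W}}$ as a basis. Since $(a+b)^2=a^2+b^2$ in characteristic two,
\begin{equation}
y^2=0\quad\text{for every linear form } y=\textstyle\sum_k a_kx_k.
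\label{eq:square}
\end{equation}
First let $M=tN/K$ with $t\in[0:K]$.

\subsubsection*{Placement Phase}
Take $F=\binom{K}{t}$ and use the bits of each file as coefficients,
\[
F_n=\sum_{\mathcal{W}\subseteq[1:K],\ |\mathcal{W}|=t}F_{n,\mathcal{W}}\,x_{\mathcal{W}}.
\]
User $k$ stores the coefficients of the monomials that contain $x_k$. This is a fraction $t/K=M/N$ of every file.

\subsubsection*{Delivery Phase}
Let $g_n:=\sum_{k:\,d_k=n}x_k$. The server will describe the polynomial
\begin{equation}
Y:=\sum_{k=1}^{K}x_kF_{d_k}=\sum_{n=1}^{N}g_nF_n.
\label{eq:Y}
\end{equation}

\textbf{Step 1: $Y$ suffices.}
Let $F_n'$ be the part of $F_n$ that is free of $x_k$, which is the part user $k$ lacks. Subtracting the contribution of its cache from the first sum in~\eqref{eq:Y}, user $k$ obtains $\sum_j x_jF'_{d_j}$. The terms that contain $x_k$ are exactly $x_kF'_{d_k}$, so the user reads off $F'_{d_k}$.

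\textbf{Step 2: $Y$ has a short description.}
Fix a basis $y_1,\dots,y_K$ of the linear forms, depending only on $\mathbf{d}$, such that $g_1,\dots,g_N$ lie in the span of $y_1,\dots,y_N$. Expand the second sum in~\eqref{eq:Y} in these variables. Each resulting monomial has $t+1$ factors, and at least one of them is among $y_1,\dots,y_N$. By~\eqref{eq:square}, the monomials with a repeated factor vanish. Hence
\[
Y=\sum_{|\mathcal{S}|=t+1,\ \min\mathcal{S}\le N}c_{\mathcal{S}}\,y_{\mathcal{S}}
\]
for some bits $c_{\mathcal{S}}$, which the server broadcasts. There are $\binom{K-i}{t}$ sets $\mathcal{S}\subseteq[1:K]$ of size $t+1$ with least element $i$, so the number of bits sent is
\begin{equation}
L_t:=\sum_{i=1}^{N}\binom{K-i}{t}.
\label{eq:L}
\end{equation}

There are only $\binom{K}{t+1}$ sets of size $t+1$, and every term of~\eqref{eq:L} after the first is at most $\binom{K-2}{t}$. Thus
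\begin{equation}
L_t\le\tbinom{K}{t+1}\quad\text{and}\quad L_t\le\tbinom{K-1}{t}+(N-1)\tbinom{K-2}{t}.
\label{eq:two}
\end{equation}
Divided by $F=\binom{K}{t}$, the first bound is $\frac{K-t}{t+1}=\frac{K(1-M/N)}{1+KM/N}$, and the second is
\begin{equation}
\frac{K-t}{K}+(N-1)\frac{(K-t)(K-t-1)}{K(K-1)}=R_{\mathrm{co}}\Big(\frac{tN}{K}\Big).
\label{eq:co}
\end{equation}
This gives all the points with $M=tN/K$.

\subsubsection*{The Point $M=1/K$}
Take $F=K$, so that the files are linear forms. User $k$ stores one bit $Z_k$, the coefficient of $x_k$ in $\sum_nF_n$.

If some file is not demanded, the server sends the others, at load $N-1\le N(1-1/K)$. Otherwise every $g_n$ is nonzero, and the server sends the class of each $F_n$ modulo the subspace $\{0,g_n\}$. This takes $K-1$ bits per file, so the load is $N(1-1/K)$. User $k$ picks a representative $\widetilde F_n=F_n+e_ng_n$ of each class, where the bits $e_n$ are unknown to it. Since $x_k$ occurs in $g_n$ exactly when $n=d_k$, the coefficient of $x_k$ in $\sum_n\widetilde F_n$ is $Z_k+e_{d_k}$. The user thus learns $e_{d_k}$, and with it $F_{d_k}$.

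Memory sharing completes the proof.\hfill\qed

\subsubsection*{Example}
Let $N=2$, $K=4$, $t=1$ and $\mathbf{d}=(1,2,1,2)$, with files $A=\sum_kA_kx_k$ and $B=\sum_kB_kx_k$. Choose $y_1=x_1+x_3$, $y_2=x_2+x_4$, $y_3=x_3$ and $y_4=x_4$. Then
\[
A=A_1y_1+A_2y_2+(A_1+A_3)y_3+(A_2+A_4)y_4,
\]
and similarly for $B$. Therefore $Y=y_1A+y_2B$ equals
\begin{align*}
&(A_2+B_1)y_1y_2+(A_1+A_3)y_1y_3+(A_2+A_4)y_1y_4\\
&\quad+(B_1+B_3)y_2y_3+(B_2+B_4)y_2y_4.
\end{align*}
The monomial $y_3y_4$ is absent, so five bits replace the six XORs of the MNS.

The example of~\cite{wtp} has $N=2$, $K=5$, $t=2$ and $\mathbf{d}=(1,1,1,2,2)$. Complete $y_1=x_1+x_2+x_3$ and $y_2=x_4+x_5$ to a basis. Of the ten cubic monomials, $y_3y_4y_5$ cannot occur in $y_1A+y_2B$, so the load is $9/10$.

\subsection{Proof of Theorem~\ref{thm:dec}}
We apply the reduction of~\cite{mndec}.

\subsubsection*{Placement Phase}
Each user independently stores a uniformly random set of $\lfloor qF\rfloor$ bits of each file. Now let $F_{n,\mathcal{W}}$ be the string of bits of file $n$ held by exactly the users in $\mathcal{W}$. By the law of large numbers, its length divided by $F$ tends to $p_{|\mathcal{W}|}$ in probability.

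\subsubsection*{Delivery Phase}
For each $t$, pad the strings with $|\mathcal{W}|=t$ with zeros to the length of the longest, and apply Steps~1 and~2 at every position. By~\eqref{eq:L} and the binomial theorem, the load tends in probability to
\begin{equation}
\sum_{t=0}^{K}L_tp_t=\sum_{i=1}^{N}(1-q)^i.
\label{eq:dec}
\end{equation}
By Pascal's rule, the second bound in~\eqref{eq:two} equals $N\binom{K-1}{t}-(N-1)\binom{K-2}{t-1}$. So the left side of~\eqref{eq:dec} is at most $R_{\mathrm{d}}(M)$, term by term. The right side is convex in $M$, and is therefore also at most the lower convex envelope of $R_{\mathrm{d}}$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
Call the envelope $E$. It is achievable with uncoded placement by~\eqref{eq:two}, \eqref{eq:co} and memory sharing. The converse is the argument of~\cite{wtpopt,wtp,yma}, which we include for completeness.

Fix an uncoded placement and two users $j\ne k$, and let $d_j=1$ and $d_k=2$. Mark the bits of $F_1$ that $j$ does not cache, and the bits of $F_2$ that neither $j$ nor $k$ caches. An observer who has the unmarked bits knows $Z_j$. From the broadcast it decodes $F_1$; it then knows $Z_k$ and decodes $F_2$. By Fano's inequality, an achievable load $R$ must therefore satisfy $RF\ge m-o(F)$, where $m$ is the number of marked bits.

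Average over all ordered pairs $(j,k)$ and both orders of the two files. By~\eqref{eq:co} with $N=2$, a bit $b$ cached by $t_b$ users is marked with probability $\frac12R_{\mathrm{co}}(2t_b/K)$. Summing over the $2F$ bits and using Jensen's inequality,
\[
R+o(1)\ge\frac{1}{2F}\sum_bE\Big(\frac{2t_b}{K}\Big)\ge E\Big(\frac{\sum_bt_b}{KF}\Big).
\]
The function $E$ is convex, nonnegative and zero at $2$, hence nonincreasing. Since $\sum_bt_b\le KMF$, we conclude that $R\ge E(M)$.\hfill\qed

\section{Comparison and Numerical Results}
\label{sec:comp}

\subsection{Centralized Systems}
The coefficient of $x_{\mathcal{S}}$ in $Y$ is the MNS XOR
\[
Y_{\mathcal{S}}=\sum_{k\in\mathcal{S}}F_{d_k,\mathcal{S}\setminus\{k\}},
\]
so Step~1 is the decoding of~\cite{mn}. The proof in~\cite{yma} needs this step too. It then chooses leaders and establishes, for every suitable set $\mathcal{B}$ containing them, the identity
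\begin{equation}
\sum_{\mathcal{V}}Y_{\mathcal{B}\setminus\mathcal{V}}=0,
\label{eq:yma}
\end{equation}
where $\mathcal{V}$ runs over the subsets of $\mathcal{B}$ with exactly one user for each demanded file~\cite[Lemma~1]{yma}. The identity is proved by expanding into sub-files, splitting by file and pairing the terms. Finally, it is solved for each omitted XOR, after checking that all its other terms were sent.

Step~2 replaces all of this by the choice of a basis, and the only cancellation left is $(a+b)^2=a^2+b^2$. All users decode alike. We never use~\eqref{eq:yma}, but it follows at once. If $P$ is the product of the nonzero $g_n$, then $PY=0$ by~\eqref{eq:square} and~\eqref{eq:Y}, and the left side of~\eqref{eq:yma} is the coefficient of $x_{\mathcal{B}}$ in $PY$.

Relative to~\cite{wtp}, the groups of sub-files, both layers of random coding, both Vandermonde sums and the threshold comparison disappear. At $M=1/K$, one quotient replaces the two delivery stages and the recursive decoding of~\cite{cfl}.

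For $N=2$ the second bound in~\eqref{eq:two} is an equality. For instance, $K=10$ and $M=1$ give $(126+56)/252\approx0.722$, as reported in~\cite{wtp}. For larger $N$ it can be strict. With $N=3$, $K=10$ and $M=0.6$, the load from~\eqref{eq:L}, which is that of~\cite{yma}, is $85/45$, while $R_{\mathrm{co}}=92/45$.

\subsection{Decentralized Systems}
The load~\eqref{eq:dec} is also that of~\cite{yma}. For $N=4$, $K=8$ and $M=1.2$ it is about $1.773$, while $R_{\mathrm{d}}\approx1.894$.

\section{Conclusion and Further Work}
\label{sec:concl}
The uncoded-placement points of the theorem of Wan, Tuninetti and Piantanida follow from writing one polynomial in two ways. The sum over users shows that everyone can decode, and the sum over files bounds the load. The remaining point follows by reducing each file modulo its form $g_n$.

Steps~1 and~2 do not depend on the shape of the $g_n$. If user $k$ wants $\sum_n a_{k,n}F_n$, they apply with $g_n=\sum_ka_{k,n}x_k$. Over any other finite field, the rules $x_k^2=0$ and $x_jx_k=-x_kx_j$ preserve~\eqref{eq:square}. The same two steps thus give, for $N<K$, the worst-case load achieved in~\cite{slfr} for scalar linear function retrieval. We do not know whether the more general coded placements of~\cite{zt} admit an equally short treatment.

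\end{document}
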